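# Sharp Error Propagation for Implicit Trust Regions in Behavior Regularized Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The known performance bound for implicit trust region policy optimization (iTRPO) is linear in the estimation error $\varepsilon$ and quadratic in the horizon $H$. We determine the worst-case loss of its last policy as a function of the error, the horizon, the temperature $\lambda$, the trust region weight and the data coverage. Our upper and lower bounds agree up to logarithmic factors in one term. With a sufficiently strong trust region and only an occupancy concentrability coefficient $C$, the loss is $O(\min\{H\sqrt C\varepsilon,\ H^2C\varepsilon^2/\lambda\})$, which no algorithm can improve. We also determine, up to constants, how strong the trust region must be.

## Introduction

Offline reinforcement learning (RL) trains a policy on logged data, so errors in the estimated value function cannot be corrected by further interaction. Behavior regularization limits their effect by penalizing deviation from the policy that collected the data (Wu, Tucker, and Nachum 2019).

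Zhang and Tan (2024) added a log-probability ratio to the reward of this scheme. The resulting algorithm, iTRPO, implicitly keeps successive policies close. Their main theorem bounds its regularized loss through moving averages of the estimation errors. For errors of size $\varepsilon$ the bound has order $H^2\varepsilon$. It does not improve with the temperature, and for persistent errors it does not improve with the trust region either.

We show that both improvements occur and quantify them. The worst-case loss is the sum of a term that every algorithm must pay and an excess term that a stronger trust region removes. Both become quadratic in $\varepsilon$ when the errors are small.

The main tool is an inequality that controls the loss by the *product* of the value error and the Bellman residual. Under per-step concentrability, one application gives the sharp quadratic coefficient. Under the weaker occupancy condition, we apply it at every time scale of the error sequence. A single family of deterministic MDPs gives the lower bounds on the excess term.

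## Background

Consider a finite MDP $\langle\mathcal S,\mathcal A,P,r,\gamma\rangle$ with initial distribution $\rho$, discount $\gamma\in[1/2,1)$ and horizon $H=1/(1-\gamma)$. We write $\nu(f)$ for expectation under $\nu$ and $\langle\pi,f\rangle$ for the average over actions. State functions are also regarded as functions on $\mathcal S\times\mathcal A$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only.

### Offline Reinforcement Learning

The data have state-action distribution $\mu$ and behavior policy $\pi_\beta>0$. Let $d_t^\pi$ be the law of $(s_t,a_t)$ under $\pi$, and let $d^\pi=(1-\gamma)\sum_t\gamma^td_t^\pi$. Every state function $w$ satisfies
$$H\,d^\pi(w-\gamma Pw)=\rho(w).\tag{1}$$
Put $\|f\|_\Pi=\sup_\pi\|f\|_{2,d^\pi}$, where the supremum is over stationary policies.

### Behavior Regularization in Offline RL

For $\alpha>0$ and $\tau\in[0,1)$, iTRPO with estimation errors $\epsilon_k$ is the iteration
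$$\pi_{k+1}\propto\pi_\beta e^{Q_k/\alpha},\qquad Q_{k+1}=r+\tau\alpha\log\frac{\pi_{k+1}}{\pi_\beta}+\gamma P\Big\langle\pi_{k+1},Q_k-\alpha\log\frac{\pi_{k+1}}{\pi_\beta}\Big\rangle+\epsilon_{k+1}.\tag{2}$$
Its temperature is $\lambda=\alpha(1-\tau)$, and its objective is $V_\lambda^\pi(\rho)=H\,d^\pi(r-\lambda\log(\pi/\pi_\beta))$. Like Zhang and Tan, we study the loss
$$L(\pi)=V_\lambda^*(\rho)-V_\lambda^\pi(\rho).$$

For $h\in\mathbb R^{\mathcal S\times\mathcal A}$, define
$$Fh=\lambda\log\langle\pi_\beta,e^{h/\lambda}\rangle,\qquad \pi_h=\pi_\beta e^{(h-Fh)/\lambda},\qquad Th=r+\gamma PFh,\qquad b_h=h-Th.$$
The operator $T$ is a $\gamma$-contraction in the supremum norm. Its fixed point $Q^*$ gives $V_\lambda^*=FQ^*$ and $\pi^*=\pi_{Q^*}$ (Geist, Scherrer, and Pietquin 2019).

## Method

We first rewrite iTRPO as value iteration with slowly varying errors. We then give two ways to convert those errors into policy loss.

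### The Implicit Trust Region as Error Smoothing

Let $E_k=(1-\tau)\sum_{j=1}^k\tau^{k-j}\epsilon_j$. The following is a finite-time form of the reduction of Vieillard et al. (2020) and Zhang and Tan (2024).

**Lemma 1.** *Let $h_{-1}=0$ and $h_k=(1-\tau)Q_k+\tau Fh_{k-1}$. For $k\ge0$, we have $\pi_{k+1}=\pi_{h_k}$ and*
$$h_k=Th_{k-1}+E_k+\tau^k\big((1-\tau)Q_0-r\big).$$

Since $E_k-E_{k-1}=(1-\tau)(\epsilon_k-E_{k-1})$, the effective errors vary slowly even when they do not cancel.

### Performance Loss and the Bellman Residual

For stationary $\pi$, let $L_h(\pi)=\lambda H\,d^\pi(\log(\pi/\pi_h))\ge0$. Substituting $\lambda\log(\pi_h/\pi_\beta)=h-Fh$ and using (1) gives
$$V_\lambda^\pi(\rho)+L_h(\pi)+H\,d^\pi(b_h)=\rho(Fh).\tag{3}$$
In particular $L=L_{Q^*}$, a known identity (see O'Donoghue 2022). Define
$$\Phi(u)=\min\{u,\ u^2/\lambda\},$$
and note that $\Phi(u+v)\le4\Phi(u)+4\Phi(v)$ for $u,v\ge0$.

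**Lemma 2.** *For every $h$ and stationary $\pi$, $\ L(\pi)\le2L_h(\pi)+4\Phi(H\|b_h\|_\Pi)$.*

Lemma 2 is a variant of known residual bounds (Xie and Jiang 2020; Touati and Vincent 2020; Zhao et al. 2025). It is loose when residuals cancel along trajectories. The next lemma captures that cancellation.

**Lemma 3 (Product inequality).** *Given $h$ and $g$, put $\delta=h-g$ and $b=b_h-b_g$. Let $\kappa>0$ and $\theta\in[0,1]$. Suppose that a state function $w\ge0$ satisfies $w\ge\theta\gamma Pw$ and $\delta+w\ge-\kappa/2$. For every stationary $\pi$, with $d=d^\pi$,*
$$\Big(1-\frac\kappa\lambda\Big)L_g(\pi)\le L_h(\pi)+\frac{2H}{\kappa}\|\delta+w\|_{2,d}\,\|b-(1-\theta)\gamma Pw\|_{2,d}+\theta\rho(w)+(1-\theta)H\,d(w).$$

Adding $w$ to $h$ leaves $\pi_h$ unchanged, as in potential-based shaping (Ng, Harada, and Russell 1999). We use it to absorb rare large errors, so no supremum-norm bound on the errors is needed. Appendix A.1 proves the three lemmas.

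## Theoretical Analysis

**Assumption 1 (Concentrability).** For some $C<\infty$, every stationary policy satisfies $d^\pi\le C\mu$. For some $\bar C\in[C,\infty]$, every possibly nonstationary policy satisfies $d_t^\pi\le\bar C\mu$ for all $t$. The choice $\bar C=\infty$ imposes no second condition.

Zhang and Tan assume $d^\pi P_{\pi^*}^t\le c(t)\mu$ for all $t$. Its $t=0$ case already gives Assumption 1, with $C=c(0)$ and $\bar C=\infty$. A finite $\bar C$ is the classical per-step coefficient (Munos 2007; Chen and Jiang 2019).

For $\varepsilon>0$ and $\omega\in(0,H]$, set
$$M=H\sqrt C\,\varepsilon,\qquad R=\min\{\bar C/C,\ H\},\qquad\Lambda=\log(4H),$$
$$\mathcal E(p)=\Phi(M)+\omega\min\Big\{\sqrt R\,M,\ \ p\,\min\{\omega,R\}\frac{M^2}{\lambda}\Big\}.$$

**Theorem 1 (Upper bound).** *Suppose that Assumption 1 holds and that*
$$\|E_j\|_{2,\mu}\le\varepsilon,\qquad\|E_j-E_{j-1}\|_{2,\mu}\le2\omega\varepsilon/H\qquad(1\le j\le k).\tag{4}$$
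*Let $\xi_k=H(k+1)\max\{\gamma,\tau\}^k(\|Q_0\|_\infty+H\|r\|_\infty)$. Then*
$$L(\pi_{k+1})\lesssim\xi_k+\Phi\big((1+\omega\sqrt R)M\big),\tag{5}$$
$$L(\pi_{k+1})\lesssim\xi_k+(1+\omega)H^2\bar C\varepsilon^2/\lambda,\tag{6}$$
$$L(\pi_{k+1})\lesssim\xi_k+\Phi(M)+\Lambda^2\omega^2M^2/\lambda.\tag{7}$$
*Consequently, $L(\pi_{k+1})\lesssim\xi_k+\mathcal E(\Lambda^2)$.*

The proof is in Appendices A.2 and A.3. Condition (4) holds automatically for each of two choices.

- Take $\varepsilon=\max_j\|E_j\|_{2,\mu}$ and $\omega=H$. For $\bar C=C$, the error term is $\min\{H^2\sqrt C\varepsilon,\ H^3C\varepsilon^2/\lambda\}$. This keeps the error averaging of the earlier bound and adds a quadratic rate.
- Take $\varepsilon=\max_j\|\epsilon_j\|_{2,\mu}$ and $\omega=(1-\tau)H$. This shows what the trust region achieves against arbitrary errors.

For the lower bounds we use the second choice. Fix $\gamma,\tau,\lambda,\varepsilon,C,\bar C$, and put $\omega=(1-\tau)H$ and $Q_0=0$. Let $\mathcal W$ be the supremum of $\limsup_kL(\pi_k)$ over all finite instances satisfying Assumption 1 and all errors with $\|\epsilon_j\|_{2,\mu}\le\varepsilon$. The reward range and the state marginal of $\mu$ are otherwise unrestricted.

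**Theorem 2 (Lower bound).** *Let $C\ge30$.*

*(a) Suppose a learner knows $P,\rho,\mu,\pi_\beta$ and observes $r+\epsilon$, where $\|\epsilon\|_{2,\mu}\le\varepsilon$. Its worst-case expected loss is $\gtrsim\Phi(M)$.*

*(b) For iTRPO,*
$$\mathcal W\gtrsim\mathcal E\Big(\frac1{\log(4\max\{\omega,R\})}\Big)+\Phi(\sqrt\omega\,M).$$

*The instances used also satisfy $d^\pi P_{\pi^*}^t\le C\mu$ for all $\pi$ and $t$.*

The proof is in Appendix A.4. Together, the theorems give
$$\boxed{\ \mathcal E(1/\Lambda)\ \lesssim\ \mathcal W\ \lesssim\ \mathcal E(\Lambda^2).\ }$$
For large errors there is no logarithmic gap: $\mathcal W\asymp(1+\omega\sqrt R)M$. There is also none when $\bar C=C$ and $\sqrt{1+\omega}\,M\le\lambda$, where $\mathcal W\asymp(1+\omega)M^2/\lambda$.

**Corollary 1 (Optimal trust region).** *Fix $\lambda$ and $C\ge30$. iTRPO attains the minimax order $\Phi(M)$ at all error levels if and only if $1-\tau=O(1/(H\sqrt R))$.*

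Sufficiency follows from (5). Necessity follows by letting $\varepsilon\to\infty$ in Theorem 2(b). The threshold is thus $1-\tau\asymp H^{-1}$ when $\bar C=C$, and $1-\tau\asymp H^{-3/2}$ under occupancy coverage alone. If only errors with $M\le\lambda$ matter, (7) shows that $1-\tau\le1/(H\Lambda)$ suffices in both cases.

**Remark.** Take $\tau=0$, $\bar C=\infty$ and small $\lambda$. Theorem 2 gives loss $\gtrsim H^{5/2}\sqrt C\varepsilon$ with $c(t)\equiv C$, whereas Theorem 2 of Zhang and Tan would give at most $2H^2\sqrt C\varepsilon$ in the limit. Their assumption must therefore be strengthened, for example to per-step concentrability. Our comparisons use that reading. Theorem 1 holds under their assumption as printed.

## Related Work

iTRPO is a reference-policy form of conservative and Munchausen value iteration (Kozuno, Uchibe, and Doya 2019; Vieillard, Pietquin, and Geist 2020). Vieillard et al. (2020) obtain quadratic horizon dependence at positive temperature, and linear dependence for pure KL regularization.

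The closest result is the last-policy error propagation lemma of Kozuno et al. (2022). At zero temperature it implies a loss of order $(1+\omega)H\varepsilon$ for supremum-norm errors. The linear branch of (5) at $R=1$ is its $L_2$ counterpart, and the use of increments of $E_k$ is theirs. Xie and Jiang (2020) obtain linear horizon dependence with occupancy coefficients by minimizing Bellman residuals. Xi and Xie (2026) show that drift between iterates makes the known sample complexity of last-iterate fitted Q-iteration tight.

| Result | Setting | Asymptotic loss |
|---|---|---|
| Zhang and Tan (2024) | $L_2$, per-step | $HM$ |
| Kozuno et al. (2022) | supremum norm, $\lambda=0$ | $(1+\omega)H\varepsilon$ |
| Theorem 1 | $L_2$, per-step | $(1+\omega)\min\{M,M^2/\lambda\}$ |
| Theorem 1 | $L_2$, occupancy only | $\Phi(M)+\min\{\omega\sqrt HM,\ \Lambda^2\omega^2M^2/\lambda\}$ |

Table 1: Error propagation with $\omega=(1-\tau)H$. Per-step rows take $\bar C=C$. The last two rows are tight up to logarithmic factors.

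Quadratic loss bounds underlie fast statistical rates in regularized RL (Tiapkin et al. 2023; Zhao et al. 2025; Hao, Jiang, and Qiu 2026; Liu 2026). Those results concern particular estimators or sampling models, and some need only single-policy coverage. Van der Laan and Kallus (2025) study local contraction of a reweighted soft iteration. Our errors are arbitrary. In this setting, using the squared residual or the squared value error gives $(1+\omega)^2$ or $H$ in place of the sharp factor $1+\omega$ in (6). Under occupancy coverage, (7) saves a factor $H/\Lambda^2$ over the squared residual in the excess term.

Lemma 3 is related to the total variance technique (Azar, Munos, and Kappen 2013). Appendix A.2 uses the classical Marcinkiewicz truncation argument, and Appendix A.3 uses dyadic chaining. The waiting mechanism in our lower bound comes from Bertsekas and Tsitsiklis (1996, Example 6.4) and Scherrer and Lesner (2012).

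## Conclusion

We characterized the worst-case loss of iTRPO and found the trust region strength at which it becomes minimax optimal. A logarithmic gap remains in the quadratic excess term. As in the original analysis, we take the estimation errors as given and assume coverage of all policies.

## Appendix A: Proofs

### A.1 Proofs of Lemmas 1–3

**Proof of Lemma 1.** The functions $h_k/\lambda$ and $Q_k/\alpha$ differ by a state function, so $\pi_{k+1}=\pi_{h_k}$. The bracket in (2) equals
$$\alpha\log\langle\pi_\beta,e^{Q_k/\alpha}\rangle=\frac{Fh_k-\tau Fh_{k-1}}{1-\tau}.$$
Multiply (2) by $1-\tau$ and use $\lambda\log(\pi_{k+1}/\pi_\beta)=h_k-Fh_k$. This gives
$$h_{k+1}-Th_k=\tau(h_k-Th_{k-1})+(1-\tau)\epsilon_{k+1}.$$
The claim follows by induction from $h_0-Th_{-1}=(1-\tau)Q_0-r$. ∎

**Proof of Lemma 2.** Put $u=H\|b_h\|_\Pi$, $d=d^\pi$ and $d^*=d^{\pi^*}$. Apply (3) to $\pi$ and $\pi^*$, and drop $L_h(\pi^*)\ge0$:
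$$L(\pi)\le L_h(\pi)+H(d-d^*)(b_h)\le L_h(\pi)+2u.$$

For the quadratic bound, stop the trajectory at an independent time that equals $t$ with probability $(1-\gamma)\gamma^t$. By the chain rule, the KL divergence between the stopped trajectories of $\pi$ and $\pi^*$ is $L(\pi)/\lambda$. Their last pairs have laws $d$ and $d^*$, so data processing gives
$$\|\sqrt d-\sqrt{d^*}\|_2^2\le\mathrm{KL}(d\|d^*)\le L(\pi)/\lambda.$$
Factor $d-d^*=(\sqrt d-\sqrt{d^*})(\sqrt d+\sqrt{d^*})$. By Cauchy–Schwarz,
$$H(d-d^*)(b_h)\le2u\sqrt{L(\pi)/\lambda}\le L(\pi)/2+2u^2/\lambda.$$
Rearranging finishes the proof. ∎

**Proof of Lemma 3.** Put $x=\delta+w$ and $y=Fh-Fg+w$. Then
$$L_g(\pi)-L_h(\pi)=H\,d(x-y),\qquad x-\gamma Py=b+w-\gamma Pw.$$
Jensen's inequality gives $y=\lambda\log\langle\pi_g,e^{x/\lambda}\rangle\ge\langle\pi_g,x\rangle\ge-\kappa/2$.

On $[-\kappa/2,\infty)$, write $t=\chi(t)+\psi(t)$ with $\chi(t)=\kappa\log(1+t/\kappa)$. At each state, the Gibbs variational inequality gives
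$$\Big\langle\pi,\log\frac{\kappa+x}{\kappa+y}\Big\rangle\le\mathrm{KL}(\pi\|\pi_g)+\log\frac{\kappa+\langle\pi_g,x\rangle}{\kappa+y}\le\mathrm{KL}(\pi\|\pi_g).$$
Hence $H\,d(\chi(x)-\chi(y))\le(\kappa/\lambda)L_g(\pi)$.

The function $\psi$ is convex and nonnegative, with $\psi(0)=0$. By (1) and Jensen,
$$d(\psi(y))\ge\gamma\,d(P\psi(y))\ge d(\psi(\gamma Py)).$$
Convexity then gives
$$d(\psi(x)-\psi(y))\le d\big(\psi'(x)[b-(1-\theta)\gamma Pw]\big)+d\big(\psi'(x)[w-\theta\gamma Pw]\big).$$
Here $\psi'(t)=t/(\kappa+t)$. In the first term, use $|\psi'(x)|\le2|x|/\kappa$ and Cauchy–Schwarz. In the second, the bracket is nonnegative and $\psi'\le1$, while (1) gives
$$H\,d(w-\theta\gamma Pw)=\theta\rho(w)+(1-\theta)H\,d(w).$$
Adding the bounds for $\chi$ and $\psi$ proves the lemma. ∎

### A.2 A Maximal Seminorm

For a bounded sequence $f_t\ge0$, define the state function
$$\mathcal U[f_t](s)=\sup_\pi\mathbb E_s^\pi\sum_{t\ge0}\gamma^tf_t(s_t,a_t).$$
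One nonstationary policy attains this supremum at all states.

Call a state function $w\ge0$ *excessive* if $w\ge\gamma Pw$. Nonnegative constants are excessive, as are sums and infima of excessive functions. Each $f\ge0$ therefore has a least excessive majorant $\mathcal Gf$, and $\mathcal G$ is monotone and sublinear. Define
$$\|f\|_*^2=2\int_0^\infty\rho\big(\mathcal G(|f|-y)_+\big)\,dy.$$
The right side is convex, even and homogeneous of degree two. Its square root is thus a seminorm, and it is monotone in $|f|$.

**Lemma 4.** *For all $f$, all $y>0$ and all weights $\beta_t\in[0,1]$:*

*(a) $\rho(\mathcal G(|f|-y)_+)\le\|f\|_*^2/(2y)$.*

*(b) $\|f\|_\Pi\le\|\mathcal G|f|\|_\Pi\le2\|f\|_*$.*

*(c) $\|\mathcal U[\beta_t|f|]\|_*^2\le HC\big(\sum_t\gamma^t\beta_t\big)\|f\|_{2,\mu}^2$.*

*Proof.* Part (a) holds because the integrand is nonincreasing.

For (b), put $w_y=\mathcal G(|f|-y)_+$, so that $\mathcal G|f|\le y+w_y$. Under any policy, $\gamma^tw_y(s_t)$ is a nonnegative supermartingale. Let $t_0$ be the hitting time of $\{w_y>y\}$. Optional stopping gives
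$$d^\pi\{\mathcal G|f|>2y\}\le\mathbb E\gamma^{t_0}\le\rho(w_y)/y.$$
Multiply by $8y$ and integrate over $y$.

For (c), let $p=\sum_t\gamma^t\beta_t$, which we may assume positive. Then $\mathcal U[\beta_t|f|]\le y+w$ with $w=\mathcal U[(|f|-y/p)_+]$. This $w$ is excessive and is attained by a stationary policy. Hence $\rho(w)\le HC\mu((|f|-y/p)_+)$. Integrate over $y$. ∎

**Lemma 5.** *Let $Y=8H\|h-g\|_*\|b_h-b_g\|_\Pi+\|h-g\|_*^2$. For every stationary $\pi$,*
$$\sqrt{L_g(\pi)}\le\sqrt{L_h(\pi)}+2\sqrt{Y/\lambda}.$$

*Proof.* Apply Lemma 3 with $\theta=1$ and $w=\mathcal G(|\delta|-\kappa/2)_+$. Since $|\delta+w|\le2\mathcal G|\delta|$, Lemma 4 gives $L_g-L_h\le\kappa L_g/\lambda+Y/\kappa$ for every $\kappa>0$. Optimizing yields $L_g-L_h\le2\sqrt{L_gY/\lambda}$. If $L_g>0$, divide by $\sqrt{L_g}+\sqrt{L_h}$. Otherwise the claim is immediate. ∎

### A.3 Proof of Theorem 1

Fix $k$ and write $\pi=\pi_{k+1}$. Set $E_j=0$ for $j\le0$, and redefine $E_j=E_k$ for $j>k$. The increments $\Delta_j=E_j-E_{j-1}$ satisfy $\|\Delta_j\|_{2,\mu}\le\eta:=2\omega\varepsilon/H$ for all $j$.

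For a sequence $e$ vanishing at $j\le0$, let $h_j[e]=Q^*$ for $j\le0$ and $h_j[e]=Th_{j-1}[e]+e_j$ afterwards. Put $\hat h=h_k[E]$. Lemma 1, contraction and $\|Q^*\|_\infty\le H\|r\|_\infty$ give $\|h_k-\hat h\|_\infty\le\xi_k/H$. Therefore
$$L_{\hat h}(\pi)\le2\xi_k.$$

**Basic estimates.** Iterating $|Th-Tg|\le\gamma P\max_a|h-g|$ gives
$$|h_k[e]-h_k[e']|\le\mathcal U[|e_{k-t}-e'_{k-t}|],\qquad|b_{h_k[e]}-e_{k+1}|\le\mathcal U[|e_{k+1-t}-e_{k-t}|].\tag{8}$$
The second inequality uses $b_{h_k[e]}-e_{k+1}=h_k[e]-h_{k+1}[e]$.

Let $\nu$ be any mixture of laws of the states $s_j$ under policies started from $\rho$. Then
$$\mathcal U[f_t]^2\le H\,\mathcal U[f_t^2],\qquad\nu(\mathcal U[f_t])\le\bar C\sum_t\gamma^t\mu(f_t)\quad(\bar C<\infty).\tag{9}$$
The first inequality is Cauchy–Schwarz. The second follows by switching to the maximizing policy at time $j$.

Next, let $1\le n\le H$, $\sigma_n=1-1/n$ and $D=3H^{3/2}\sqrt C\eta=6\omega M/\sqrt H$. We claim that, for every $j$,
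$$\Big\|\mathcal U\Big[\sum_{i\ge0}\sigma_n^i|\Delta_{j-t-i}|\Big]\Big\|_*\le\sqrt n\,D.\tag{10}$$
Group the terms by $l=t+i$. By subadditivity and Lemma 4(c), the left side is at most $\sqrt{HC}\,\eta\sum_l\sqrt{p_l}$, where $p_l=\sum_{t\le l}\gamma^t\sigma_n^{l-t}$. With $\zeta=1-1/(2H)$,
$$\Big(\sum_l\sqrt{p_l}\Big)^2\le\sum_l\zeta^l\sum_lp_l\zeta^{-l}=\frac{2H}{(1-\gamma/\zeta)(1-\sigma_n/\zeta)}\le8H^2n.$$
This proves (10).

**Proof of (5).** By (8), $\|b_{\hat h}\|_\Pi\le\sqrt C\varepsilon+\|\mathcal U[|\Delta_{k+1-t}|]\|_\Pi$. The last norm is at most $H\sqrt{\bar C}\eta$ by (9). It is also at most $2D$, by (10) with $n=1$ and Lemma 4(b). Thus $H\|b_{\hat h}\|_\Pi\le(1+12\omega\sqrt R)M$, and Lemma 2 gives (5).

**Proof of (6).** Assume $\bar C<\infty$. Put $\bar M=H\sqrt{\bar C}\varepsilon$, $\theta=1-\omega/H$ and $\delta=\hat h-Q^*$. Define
$$\bar E_j=\sup_{i\ge0}\theta^{i/2}|E_{j+i}|\le|E_j|+\sum_{i\ge1}\theta^{i/2}|\Delta_{j+i}|.$$
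Then $\|\bar E_j\|_{2,\mu}\le\varepsilon+2\eta/(1-\theta)=5\varepsilon$ and $\bar E_{j-1}^2\ge\theta\bar E_j^2$.

Let $\Omega=H\,\mathcal U[\bar E_{k-t}^2]$. By (8) and (9), we have $\delta^2\le\Omega$ and $\nu(\Omega)\le25\bar M^2$ for $\nu\in\{\rho,d^\pi,d^\pi P\}$. Dropping the first reward in $\mathcal U$ gives
$$\Omega\ge\gamma P\big(H\,\mathcal U[\bar E_{k-1-t}^2]\big)\ge\theta\gamma P\Omega.$$

Take $\kappa=\lambda/2$ and $w=\sqrt{\Omega+\kappa^2/4}-\kappa/2$. This is a concave increasing function of $\Omega$ that vanishes at zero, so $w\ge\theta\gamma Pw$. Also $\delta+w\ge-\kappa/2$ and $w\le\min\{\sqrt\Omega,\Omega/\kappa\}$. The proof of (5) gave $H\|b_{\hat h}\|_\Pi\le(1+2\omega)\bar M$. Therefore
$$\|\delta+w\|_{2,d^\pi}\le10\bar M,\qquad H\|b_{\hat h}-(1-\theta)\gamma Pw\|_{2,d^\pi}\le(1+7\omega)\bar M.$$
Lemma 3 with $h=\hat h$ and $g=Q^*$ now yields
$$\tfrac12L(\pi)\le2\xi_k+\big[20(1+7\omega)+25(1+\omega)\big]\frac{2\bar M^2}{\lambda},$$
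which proves (6).

**Proof of (7).** Let $n_*$ be the largest power of two not exceeding $H$. For $n=1,2,4,\dots,n_*$, smooth the errors over $n$ iterations:
$$E_j^{(n)}=\frac1n\sum_{i\ge0}\sigma_n^iE_{j-i}=E_j-\sum_{i\ge0}\sigma_n^{i+1}\Delta_{j-i},\qquad g_n=h_k[E^{(n)}].$$
Then $g_1=\hat h$, and
$$|E_j^{(n)}-E_j^{(2n)}|\le\sum_i\sigma_{2n}^i|\Delta_{j-i}|,\qquad|E_j^{(n)}-E_{j-1}^{(n)}|\le\frac1n\sum_i\sigma_n^i|\Delta_{j-i}|.$$
By (8), (10) and Lemma 4(b),
$$\|b_{g_n}-E_{k+1}^{(n)}\|_\Pi\le2D/\sqrt n.\tag{11}$$
For $n<n_*$, we also have $\|E_{k+1}^{(n)}-E_{k+1}^{(2n)}\|_\Pi\le2n\sqrt C\eta\le D/\sqrt n$. Together with (8), (10) and (11), this gives
$$\|g_n-g_{2n}\|_*\le\sqrt{2n}\,D,\qquad\|b_{g_n}-b_{g_{2n}}\|_\Pi\le5D/\sqrt n.$$

The product of these bounds does not depend on $n$. Lemma 5 thus applies to each pair $(g_n,g_{2n})$ with $Y\le58HD^2$. Summing over the scales,
$$\sqrt{L_{g_{n_*}}(\pi)}\le\sqrt{2\xi_k}+\frac{92\,\omega M\log_2H}{\sqrt\lambda}.$$
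Since $n_*>H/2$ and $\|E_{k+1}^{(n_*)}\|_{2,\mu}\le\varepsilon$, (11) gives $H\|b_{g_{n_*}}\|_\Pi\le(1+17\omega)M$. Lemma 2 with $h=g_{n_*}$ proves (7).

**The combined bound.** The error term in (5) is $\lesssim\Phi(M)+\omega\sqrt RM$. If $\omega\le R$, the other branch of $\mathcal E(\Lambda^2)$ is (7). If $\omega>R$, then $\omega>1$ and $\bar C=RC$, so that branch follows from (6). ∎

### A.4 Proof of Theorem 2

**Part (a).** Use two actions and uniform $\pi_\beta$. From the initial state, one action leads to an absorbing state $z$ and the other to an absorbing state $o$. Give each pair at the initial state and at $z$ mass $1/C$, and split the rest equally at $o$. Then $\mu\ge1/C$ everywhere, so all coverage conditions hold.

Consider two instances with reward $\pm y$ at $z$ and zero elsewhere, where $y=\varepsilon\sqrt{C/2}$. With $\epsilon=-r$ they are indistinguishable. The average of their optimal values is
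$$\lambda\log\cosh\frac{\gamma Hy}{2\lambda}\gtrsim\Phi(M),$$
while the average value of any fixed policy is at most zero. This proves (a), including for randomized learners. Taking $\epsilon_j\equiv-r$ in (2) also gives $\mathcal W\gtrsim\Phi(M)$.

**Part (b): the MDP.** Let $m=\lfloor H\rfloor$, so that $\gamma^m\ge1/4$. Choose positive integers $n,N,K$ with
$$nN\le m,\qquad nK\le m,\qquad\min\{N,K\}\le R,$$
and put $\ell=2nK$. The parameters $q\in(0,1]$ and $c\ge16\lambda\log(4N)$ are fixed below.

There are three actions, and $\pi_\beta$ is uniform. The states are an absorbing state $o$, a line $x_{1-m},\dots,x_{nN}$, and a cycle $(z_j)_{j\in\mathbb Z/\ell}$. The initial distribution gives mass $q/m$ to each of $x_{1-m},\dots,x_0$ and the rest to $o$. The states $x_0,x_n,\dots,x_{nN}$ are *gates*, with the following actions:

- *Wait* has reward $-c$ and advances along the line, or moves to $o$ from the last gate.
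- *Detour* has reward $-c$ and moves to $z_1$.
- *Quit* has reward $0$ and moves to $o$.

Elsewhere, every action has reward zero and advances along the line or cycle, or stays at $o$. Quitting shows that $V_\lambda^*\ge-\lambda\log3$ at the gates. Hence $\pi^*$ detours at a gate with probability at most $e^{-c/\lambda}\le1/(4N)$.

**Coverage.** Set $\mu(x_i,a)=1/(mC)$ and $\mu(z_j,a)=7q/(\ell C)$. These masses total at most $27/C$. Split the rest equally at $o$, so that $\mu(o,a)\ge1/C$. At a given time, each line state can be reached from at most one start, so its probability is at most $q/m$. All coverage conditions therefore hold off the cycle.

Visits to $z_j$ are $\ell$ steps apart, and $\ell\le2H$. Thus
$$d^\pi(z_j)\le q\frac{1-\gamma}{1-\gamma^\ell}\le q\Big(\frac1\ell+\frac1H\Big)\le\frac{3q}\ell.$$
A path that starts at $x_{-i}$ and detours at $x_{gn}$ is at $z_{t-i-gn}$ at each later time $t$. The numbers $gn$ have at most $\min\{N+1,2K\}\le2R$ residues modulo $\ell$. For each residue, at most $\lceil m/\ell\rceil\le3m/\ell$ starts lead to $z_j$ at time $t$. Hence $d_t^\pi(z_j)\le6qR/\ell$, and Assumption 1 holds.

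For $t\ge1$, the mass of $d^\pi P_{\pi^*}^t$ at $z_j$ has three sources:

1. Mass already on the cycle contributes at most $3q/\ell$.
2. Mass on detour actions contributes at most $q/H\le2q/\ell$, because a path detours at most once.
3. Later detours under $\pi^*$ contribute at most $(N+1)\lceil2m/\ell\rceil\frac qm\frac1{4N}\le2q/\ell$.

The total is at most $7q/\ell=C\mu(z_j,a)$. This proves the last assertion of the theorem.

**The errors.** Fix $k\ge m+2n$ and let $y=\varepsilon\sqrt{KC/(21q)}$. For each $j=1,\dots,m$, apply the following pulse to every action at $z_j$:
$$+y\ \text{ at iterations }k-j-2n<i\le k-j-n,\qquad-\tau^ny\ \text{ at iterations }k-j-n<i\le k-j.$$
All other errors vanish. At most $2n$ pulses are active at once, and they lie on distinct states. So $\|\epsilon_i\|_{2,\mu}^2\le21qy^2/(KC)=\varepsilon^2$.

Pulse $j$ contributes $(1-\tau^n)y$ to $E_{k-j-n}(z_j)$. It contributes nothing to $E_i$ outside $k-j-2n<i<k-j$. Since $\ell\ge2n$, it follows that
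$$\sum_{j\ge1}\gamma^jE_{k-j}(z_j)=0,\qquad\sum_{j\ge1}\gamma^jE_{k-n-j}(z_j)=(1-\tau^n)y\sum_{j=1}^m\gamma^j.$$
Define $c$ so that the last quantity equals $10c$. Then $A:=c\sqrt q$ does not depend on $q$, and $A\asymp(1-\tau^n)\sqrt KM$. Choosing
$$\sqrt q=\min\Big\{1,\ \frac A{16\lambda\log(4N)}\Big\}$$
ensures that $c\ge16\lambda\log(4N)$.

**The loss.** At a gate, $h_i[E]$ gives detour the value $-c+\sum_{j\ge1}\gamma^jE_{i-j}(z_j)$. At $i=k-n$ this is $9c$, so $Fh_{k-n}[E]\ge8c$ at every gate. At $i=k$, detour has value $-c$ and quit has value $0$. At every gate except the last, wait has value at least $-c+8c\gamma^n\ge c$.

The policy $\hat\pi=\pi_{h_k[E]}$ thus leaves each of the first $N$ gates with probability at most $2e^{-c/\lambda}\le1/(2N)$. It waits at all of them with probability at least $1/2$. All rewards and KL penalties contribute nonpositively, so $V_\lambda^{\hat\pi}(x_0)\le-Nc/8$. Also $V_\lambda^*(x_0)\ge-\lambda\log3\ge-Nc/16$. Discounting back to the starting states gives
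$$L(\hat\pi)\ge\frac{qNc}{64}\gtrsim\min\Big\{NA,\ \frac{NA^2}{\lambda\log(4N)}\Big\}.\tag{12}$$

Repeat this burst of errors with pauses whose lengths tend to infinity. The sequence $E$ vanishes during the pauses. By Lemma 1 and contraction, the iTRPO policies at the ends of the bursts converge to $\hat\pi$. By continuity of $L$, (12) is a lower bound on $\mathcal W$.

**Choice of parameters.** Put $u=\max\{\omega,R\}\in[1,H]$, and take
$$n=\lfloor H/u\rfloor,\qquad N=\lfloor m/n\rfloor\asymp u,\qquad K=\min\{N,\lfloor R\rfloor\}\asymp R.$$
Since $n(1-\tau)\le1$, we have $1-\tau^n\asymp\omega/u$. Therefore
$$NA\asymp\omega\sqrt R\,M,\qquad NA^2\asymp\omega\min\{\omega,R\}M^2.$$
Together with $\mathcal W\gtrsim\Phi(M)$, (12) gives $\mathcal W\gtrsim\mathcal E(1/\log(4u))$.

Finally, if $\omega\ge1$, take $n=\lfloor H/\omega\rfloor$, $N=1$ and $K=\lfloor m/n\rfloor$. Then $A\asymp\sqrt\omega M$, and (12) gives $\mathcal W\gtrsim\Phi(\sqrt\omega M)$. If $\omega<1$, this already follows from $\mathcal W\gtrsim\Phi(M)$. ∎
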